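# How far the C-property can be relaxed in McClendon's minimax theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repovš and Semenov extended McClendon's minimax theorem to functions on $X\times Y$ with $Y$ a compact C-space, and noted that their method seems to stop there. We prove that the theorem, with acyclicity taken over $\mathbb Q$, holds whenever the compactum $Y$ has no rationally essential map to the Hilbert cube. This covers all weakly infinite-dimensional compacta, their finite products, and some strongly infinite-dimensional compacta. If acyclicity of the sublevel sets is relaxed to a spanning condition, this restriction on $Y$ is necessary and sufficient. With the original hypotheses on the function, the theorem fails for the Hilbert cube, even when $X$ is a countable-dimensional compact absolute retract.

*Keywords:* Minimax theorem; C-space; Weakly infinite-dimensional space; Essential map; Acyclic set; Rational cohomology

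## 0. Introduction

For a real function $f$ on the product of a space $X$ and a compactum $Y$, lower semicontinuous on $Y$, the numbers
$$b=\sup_{x\in X}\min_{y\in Y}f(x,y),\qquad a=\min_{y\in Y}\sup_{x\in X}f(x,y)$$
satisfy $b\le a$. The classical minimax theorems, such as Sion's [14], derive $a=b$ from convexity of the level sets. McClendon [10] derived it from topological conditions at the single level $b$. Put $W=\{f>b\}$ and $K=\{f\le b\}$, and let $W_y\subset X$ and $K_x\subset Y$ be the sections of these sets. His conditions are:

(1) $f(x,\cdot)$ is lower semicontinuous for every $x$;

(2) $W$ is open in $X\times Y$;

(3) every nonempty $W_y$ is contractible;

(4) every $K_x$ is acyclic in rational Čech cohomology.

They imply $a=b$ when $X$ is an acyclic ANR and $Y$ is a finite-dimensional compact ANR. Repovš and Semenov [12, Theorem 4.2] showed that $Y$ may be any compactum with the C-property, and we know of no weaker restriction on $Y$ in the literature. Their proof uses Uspenskij's selection theorem [15]. As they point out, that theorem characterizes C-spaces, so it is not available for any larger class. They also recall the problem of whether C-spaces and weakly infinite-dimensional spaces coincide.

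We ask how far the minimax theorem itself extends. We prove that *in every counterexample with $X$ acyclic and $f$ satisfying* (1)–(4), *the compactum $Y$ has a rationally essential map onto the Hilbert cube.* Thus the theorem holds for all weakly infinite-dimensional compacta, regardless of the problem just mentioned. It also holds for some strongly infinite-dimensional compacta, which are certainly not C-spaces.

The proof uses (4) only through one of its consequences, a spanning condition. With that condition in place of (4) the bound is exact: we construct a counterexample on every compactum having such an essential map (Theorem 1.3). For (4) itself we do not claim this converse. There we give a counterexample on the Hilbert cube in which $X$ is locally finite-dimensional at all points but one, and we show that $X$ can never be a finite-dimensional ANR (Section 4).

The main step is a result in dimension theory. Finite open covers give cohomological obstructions to the C-property, and two-element covers give obstructions to weak infinite-dimensionality. We show that over $\mathbb Q$ both kinds of obstruction define the same class of compacta. The reason is that one two-element cover and two arbitrary covers can be exchanged for two two-element covers (Lemma 2.2).

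Several tools are borrowed. Cohomologically essential maps to cubes are standard in dimension theory (see, e.g., [4]). Lemma 2.3 is a chain version of Uspenskij's construction. The spanning condition adapts property $\mathcal S$ of Simon, Spież and Toruńczyk (see [13, Definition 2.1]). Removing obstructions by self-maps that act with different weights is a known device in rational homotopy theory (cf. [2]). Our examples rest on the classical fact that a punctured Hilbert cube is contractible.

## 1. Preliminaries

A compactum is a nonempty compact Hausdorff space, maps are continuous, and $I=[-1,1]$. Coefficients are rational unless stated otherwise, and cohomology is sheaf (Čech) cohomology [5,9]. A space is *acyclic* if it is nonempty and its reduced singular homology vanishes. For ANRs this agrees with the convention of [8]. Only in (4) is acyclicity meant in the Čech sense. For a sheaf $F$ and an open or closed set $A$, we write $F_A$ for the restriction to $A$ extended by zero.

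A finite indexed open cover $\mathcal U$ of a compactum $Y$ gives an exact sequence
$$0\to L_{\mathcal U}\to\bigoplus_{U\in\mathcal U}\mathbb Q_U\to\mathbb Q_Y\to0 .$$
Let $\theta(\mathcal U)\in H^1(Y;L_{\mathcal U})$ be the image of $1$ under the connecting homomorphism. This class commutes with pullbacks and vanishes on each member of $\mathcal U$. For a map $u:Y\to I$ put
$$e(u)=\theta\bigl(\{u<1\},\{u>-1\}\bigr)\in H^1\bigl(Y;\mathbb Q_{\{|u|<1\}}\bigr)=H^1\bigl(Y,u^{-1}(\partial I)\bigr).$$
It is the pullback of a generator of $H^1(I,\partial I)$. Products of classes take values in the tensor product of the coefficient sheaves. In particular, $e(u_1)\cdots e(u_n)$ is the pullback of a generator of $H^n(I^n,\partial I^n)$ under $(u_1,\dots,u_n)$.

**Definition 1.1.** A map $(u_1,u_2,\dots):Y\to I^\infty$ is *rationally essential* if $e(u_1)\cdots e(u_n)\ne0$ for all $n$. A compactum with no such map is *rationally weakly infinite-dimensional*, or $\mathbb Q$-WID.

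If $Y$ is weakly infinite-dimensional, then for every sequence $(u_i)$ some map $(u_1,\dots,u_n)$ is inessential. This means that it agrees on the preimage of $\partial I^n$ with a map $Y\to\partial I^n$ (see [7]). Hence, for compacta,
$$\text{C-property}\ \Longrightarrow\ \text{weakly infinite-dimensional}\ \Longrightarrow\ \mathbb Q\text{-WID}.$$

**Definition 1.2.** Let $K\subset X\times Y$ be closed. For a compact connected $n$-dimensional PL submanifold $M\subset\mathbb R^n$, $n\ge0$, and a map $s:M\to X$, put
$$K_s=\{(m,y)\in M\times Y:(s(m),y)\in K\}$$
and let $p:K_s\to M$ be the projection. We call $K$ *spanning* if
$$p^*:H^n(M,\partial M)\to H^n\bigl(K_s,p^{-1}(\partial M)\bigr)$$
is nonzero for all such $M$ and $s$.

We shall use the following weaker forms of (3) and (4):

(3′) every nonempty $W_y$ is acyclic;

(4′) $K$ is spanning.

Under (1) and (2), the sets $K_x$ are nonempty and the sets $K_s$ are compact. So (4) implies (4′) by the Vietoris–Begle theorem.

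**Theorem 1.3.** *The following properties of a compactum $Y$ are equivalent.*

(A) *$Y$ is $\mathbb Q$-WID.*

(B) *For every sequence $\mathcal U_1,\mathcal U_2,\dots$ of finite open covers of $Y$ there is $N$ with $\theta(\mathcal U_1)\cdots\theta(\mathcal U_N)=0$.*

(C) *For every acyclic space $X$ and every $f:X\times Y\to\mathbb R$ satisfying* (1), (2), (3′) *and* (4′), *one has $a=b$.*

*If* (A) *fails, then* (C) *fails for a Hilbert cube $X$ and a continuous $f$ satisfying* (3) *and* (4′).

To compare classes with different coefficients, regard $z\in H^k(Y;F)$ as a morphism $\mathbb Q_Y\to F[k]$ in the bounded derived category of sheaves of $\mathbb Q$-vector spaces. We say that $z$ *divides* $z'$, and write $z\mid z'$, if the morphism $z'$ factors through $z$. Divisibility is transitive. It is preserved by pullbacks and by multiplying both classes by a third one. A divisor of a nonzero class is nonzero. Since $\operatorname{Hom}(\mathbb Q_U,F[k])=H^k(U;F)$, the sequence defining $\theta(\mathcal U)$ gives:

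(D) *If $z$ vanishes on every member of $\mathcal U$, then $\theta(\mathcal U)\mid z$.*

We also use continuity of cohomology: a class that vanishes on a closed subset of a compactum vanishes on a neighborhood of that subset.

Finally, let $A$ be a connected pointed finite complex. By the Bott–Samelson theorem [3], $H_*(\Omega\Sigma A)$ is naturally the tensor algebra on $\widetilde H_*(A)$. By the Cartan–Serre theorem [11, Appendix], the Hurewicz map $\pi_k(\Omega\Sigma A)\otimes\mathbb Q\to H_k(\Omega\Sigma A)$ is injective for $k\ge1$.

## 2. Four lemmas

Let $P$ be a compact convex polytope. Suppose that each face $c$, including $P$, is assigned a subspace $L(c)\subset\mathbb Q^r$, with $L(c)\subset L(c')$ whenever $c\subset c'$. Let $L$ be the subsheaf of the constant sheaf $\mathbb Q^r$ on $I\times P$ with stalk $L(c)$ over the relative interior of $c$. Put $E=(-1,1)\times P$.

**Lemma 2.1.** *For every $z\in H^3(I\times P;L_E)=H^3_c(E;L)$ there are maps $u,v:I\times P\to I$ such that $e(u)e(v)\mid z$.*

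**Proof.** *Step 1: a family of loop spaces.* Let $\mathbb T=\mathbb R/\mathbb Z$. Let $B(c)\subset\mathbb T^r$ be the subtorus covered by the real span $L(c)_{\mathbb R}$, and put $\Lambda(c)=L(c)\cap\mathbb Z^r=H_1(B(c);\mathbb Z)$. Define
$$A(c)=\frac{\mathbb T\times B(c)}{\{0\}\times B(c)},\qquad Z(c)=\Sigma A(c)=\frac{I^2\times B(c)}{\partial I^2\times B(c)},\qquad G(c)=\Omega Z(c).$$
These spaces increase with $c$. We omit the argument when $c=P$. Each $G(c)$ is a connected H-space, so free and based homotopy classes of spheres in it agree.

Multiplication by $2$ in the torus $\mathbb T\times B$ induces a self-map of $A$ that preserves every $A(c)$. It acts on $\widetilde H_k(A(c))$ as $2^k$, because this group is a quotient of $H_k(\mathbb T\times B(c))$. Let $\psi:G\to G$ be the induced map. By the Bott–Samelson and Cartan–Serre theorems,
$$\psi_*=2^k\quad\text{on }\pi_k(G(c))\otimes\mathbb Q.\tag{2.1}$$

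The space $Z(c)$ is homotopy equivalent to $S^2\vee\Sigma^2B(c)$, and the second summand is $2$-connected. Consider the retraction $Z(c)\to S^2$ that forgets the torus coordinate. The Hurewicz homomorphism maps the kernel of $\pi_3(Z(c))\to\pi_3(S^2)$ isomorphically onto $H_3(Z(c);\mathbb Z)=\Lambda(c)$. We obtain embeddings
$$\Lambda(c)\subset\pi_3(Z(c))=\pi_2(G(c))\tag{2.2}$$
that are compatible with inclusions of faces.

*Step 2: the class of a carried map.* Call a map $h$ from a skeleton $P^{(k)}$ to $G$ *carried* if $h(c)\subset G(c)$ for all faces of that skeleton. Let $h:P\to G$ be carried, and let $\hat h:I\times P\to Z$ be its adjoint. On the open set $O\subset E$ where $\hat h$ differs from the base point, it is a proper map
$$(q,\beta):O\to(-1,1)^2\times B .$$

Near each point of $O$, the map $\beta$ has a lift to $\mathbb R^r$ that takes values in $L(c)_{\mathbb R}$ over every face $c$. Indeed, at a point over the interior of $c_0$, choose the value of the lift in $L(c_0)_{\mathbb R}$. Nearby points lie over interiors of faces $c\supset c_0$, where the lift has values in $L(c)_{\mathbb R}+\mathbb Z^r$. The rational subspace $L(c)_{\mathbb R}$ has positive distance from its other integer translates, and the claim follows.

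Differences of such lifts are sections of $L$, so they define a Čech class $[\beta]\in H^1(O;L)$. Let $\eta\in H^2_c((-1,1)^2)$ be the product of the classes $e$ of the two coordinates. Define $\kappa(h)\in H^3_c(E;L)$ as the extension by zero of
$$q^*\eta\cdot[\beta]\in H^3_c(O;L).$$
Since $H^1(O;L)=\operatorname{Hom}(\mathbb Q_O,L_E[1])$, the class $q^*\eta\in H^2(I\times P;\mathbb Q_O)$ divides $\kappa(h)$.

The set $D=q^{-1}([-\frac12,\frac12]^2)$ is compact. Extend $2q|_D$ to a map $(u,v):I\times P\to I^2$. Put $O'=\{|u|<1,\ |v|<1\}$ and $O''=q^{-1}((-\frac12,\frac12)^2)$. Then $O''=O'\cap D$ is open and closed in $O'$. The projection $\mathbb Q_{O'}\to\mathbb Q_{O''}$ followed by the inclusion $\mathbb Q_{O''}\to\mathbb Q_O$ sends $e(u)e(v)$ to $q^*\eta$. Therefore $e(u)e(v)\mid\kappa(h)$.

It remains to find a carried map $h$ for which $\kappa(h)=Nz$ with $N\neq0$.

*Step 3: the $3$-skeleton.* Put $E_k=(-1,1)\times P^{(k)}$ and orient the faces. The set $E\setminus E_2$ consists of open cells of dimension at least $4$, and $E_1$ consists of open cells of dimension at most $2$. The sheaf $L$ is constant on each cell. Hence in the diagram
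$$H^3_c(E;L)\longrightarrow H^3_c(E_2;L)\longleftarrow H^3_c(E_2\setminus E_1;L)=\bigoplus_{\dim c=2}L(c)\tag{2.3}$$
the left arrow is injective and the right arrow is surjective. After multiplying $z$ by a positive integer, we may assume that $z|_{E_2}$ is the image of a family $(\lambda_c)$ with $\lambda_c\in\Lambda(c)$.

For each $3$-face $c'$, the signed sum of the $\lambda_c$ over $\partial c'$ is zero. To see this, restrict $z$ to $I\times c'$ and enlarge the coefficients to the constant sheaf $L(c')$. The resulting class lies in $H^3(I\times c',\partial I\times c';L(c'))=0$, and its restriction to $I\times\partial c'$ is that sum.

Let $h$ send $P^{(1)}$ to the constant loop and represent $\lambda_c$ on each $2$-face $c$, by means of (2.2). By the homotopy addition theorem, $h|_{\partial c'}$ is null-homotopic in $G(c')$ for every $3$-face $c'$. So $h$ extends to a carried map on $P^{(3)}$.

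*Step 4: higher skeleta.* Suppose that $h$ is carried and defined on $P^{(k)}$, where $k\ge3$. For the $(k+1)$-faces $c$, let $o_c\in\pi_k(G(c))$ be the class of $h|_{\partial c}$. By (2.1) the finitely many elements $(\psi_*-2^k)o_c$ are torsion, so some $m\geq1$ annihilates them all. Using products of loops with a fixed bracketing, put
$$\Psi(\gamma)=\bigl(\psi(\gamma)\,\gamma^{-2^k}\bigr)^m .$$
The map $\Psi$ fixes the constant loop, preserves every $G(c)$, and acts on homotopy groups as $m(\psi_*-2^k)$. Hence $\Psi\circ h$ extends to a carried map on $P^{(k+1)}$. By (2.1), the Hurewicz images on all $2$-faces have been multiplied by the same number $m(4-2^k)\ne0$.

After finitely many steps we have a carried map $h:P\to G$ that sends $P^{(1)}$ to the constant loop and has Hurewicz images $N\lambda_c$, where $N\ne0$. In particular $O\cap E_1=\emptyset$. Over the interior of a $2$-face $c$, the product $q^*\eta\cdot[\beta]$ is the pullback of the class $\eta\times[\mathrm{id}_{B(c)}]\in H^3(Z(c);L(c))$. Evaluation of this class is our identification of $H_3(Z(c);\mathbb Z)$ with $\Lambda(c)$. Thus $\kappa(h)|_{E_2}$ is the image of $(N\lambda_c)$, and (2.3) gives $\kappa(h)=Nz$. $\square$

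**Lemma 2.2.** *Let $\mathcal U,\mathcal V$ be finite open covers of a compactum $Y$, and let $w:Y\to I$ be a map. There are maps $u,v:Y\to I$ such that*
$$e(u)e(v)\ \big|\ e(w)\,\theta(\mathcal U)\,\theta(\mathcal V).$$

**Proof.** Partitions of unity subordinate to $\mathcal U$ and $\mathcal V$ give maps from $Y$ to simplices $\Delta$ and $\Delta'$. Together with $w$ they form a map $g:Y\to I\times P$, where $P=\Delta\times\Delta'$. Let $\mathcal S,\mathcal S'$ be the covers of $I\times P$ induced by the open vertex stars of the two simplices, and let $t$ be the coordinate in $I$.

Over the interior of a face of $\Delta$, the stalk of $L_{\mathcal S}$ consists of the vectors with zero sum supported on the vertices of that face. The same holds for $L_{\mathcal S'}$. So $L=L_{\mathcal S}\otimes L_{\mathcal S'}$ has the form required in Lemma 2.1, which we apply to $z=e(t)\theta(\mathcal S)\theta(\mathcal S')$. Pulling back gives $e(u)e(v)\mid g^*z$ for some $u,v:Y\to I$. The covers $g^{-1}\mathcal S$ and $g^{-1}\mathcal S'$ refine $\mathcal U$ and $\mathcal V$, so $g^*z\mid e(w)\theta(\mathcal U)\theta(\mathcal V)$ by (D). $\square$

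The remaining two lemmas replace the selection theorem. Let $J$ be a simplicial complex whose vertices are labelled by open subsets of $Y$. For a simplex $\sigma$, let $U_\sigma$ be the intersection of its labels, and let $F_\sigma$ be the intersection of their closures. Given $W\subset X\times Y$, a *$W$-map* on $J$ is an augmentation-preserving chain map $\varphi$ from the simplicial chains $C_*(J)$ to the singular chains of $X$ such that
$$|\varphi(\sigma)|\times F_\sigma\subset W\quad\text{for all }\sigma .$$
Here $|\cdot|$ denotes the support of a chain.

For covers $\mathcal U_1,\dots,\mathcal U_n$, let $J_n=\mathcal U_1*\dots*\mathcal U_n$ be their join as discrete sets. A simplex of $J_n$ has at most one vertex in each cover.

**Lemma 2.3.** *Let $X$ be acyclic, let $Y$ be a compactum, and let $W\subset X\times Y$ be open with every $W_y$ acyclic. There are finite open covers $\mathcal U_1,\mathcal U_2,\dots$ of $Y$ such that every $J_n$ admits a $W$-map.*

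**Proof.** Start with $J_0=\emptyset$, and suppose that $\varphi$ is a $W$-map on $J_n$. For $y\in Y$, the simplices with $y\in F_\sigma$ form a subcomplex $J_n(y)$, which $\varphi$ sends to chains in $W_y$. Since $W_y$ is acyclic, this restriction extends to an augmentation-preserving chain map from the cone over $J_n(y)$ to the chains of $W_y$. Let $T_y\subset W_y$ be the compact union of the supports of its values.

Choose an open neighborhood $V_y$ of $y$ with $T_y\times\overline{V_y}\subset W$. Take it so small that $\overline{V_y}$ misses every $F_\sigma$ not containing $y$. Let $\mathcal U_{n+1}$ be a finite cover by such sets.

For each $V_y\in\mathcal U_{n+1}$, define $\varphi$ on the cone over $J_n(y)$ with vertex $V_y$ by the chosen extension. All simplices of $J_{n+1}$ outside $J_n$ and these cones have $F_\sigma=\emptyset$. Extend $\varphi$ over them using the acyclicity of $X$. $\square$

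For a finite labelled complex $J$, let $\mathcal J$ be the complex of sheaves on $Y$ with $\bigoplus_{\dim\sigma=k}\mathbb Q_{U_\sigma}$ in degree $-k$ and the simplicial differential. Call $J$ *split* if the augmentation $\varepsilon:\mathcal J\to\mathbb Q_Y$ has a right inverse in the derived category. We need two examples.

(S1) *$J_n$ is split if $\theta(\mathcal U_1)\cdots\theta(\mathcal U_n)=0$.* Indeed, the mapping cone of $\varepsilon$ is the tensor product of the two-term complexes $[\bigoplus_{U\in\mathcal U_i}\mathbb Q_U\to\mathbb Q_Y]\simeq L_{\mathcal U_i}[1]$. The canonical morphism from $\mathbb Q_Y$ to this cone is therefore $\pm\theta(\mathcal U_1)\cdots\theta(\mathcal U_n)$.

(S2) *The nerve of a finite open cover is split.* In this case every stalk of $\mathcal J$ is the chain complex of a simplex, so $\varepsilon$ is a quasi-isomorphism.

**Lemma 2.4.** *Let $X$ be acyclic, let $Y$ be a compactum, and let $K\subset X\times Y$ be closed and spanning, with complement $W$. Then no split complex admits a $W$-map.*

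**Proof.** Suppose that $J$ is split and has a $W$-map $\varphi$. Fix $x_0\in X$. Since $X$ is acyclic, $\varphi$ is chain homotopic to the map that sends all vertices to $x_0$ and all other simplices to zero.

These maps and the homotopy involve finitely many singular simplices. Together with their faces, they form a finite $\Delta$-complex $R$ with a map to $X$. After adding paths we may assume that $R$ is connected. Embed its second barycentric subdivision in some $\mathbb R^n$. Let $M$ be a regular neighborhood, triangulated so that a subdivision of $R$ is a subcomplex. Let $s:M\to X$ be a retraction onto $R$ followed by $R\to X$. Subdivision gives a chain map $\varphi':C_*(J)\to C_*(M)$ such that

- $s(|\varphi'(\sigma)|)\times U_\sigma\subset W$ for every $\sigma$;
- $\varphi'$ is chain homotopic to the map that sends all vertices to one vertex $m_0$ and all other simplices to zero.

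Let $\omega$ be the complex of sheaves on $M$ with $\bigoplus_{\dim\tau=k}\mathbb Q_\tau$ in degree $-k$. Here $\tau$ runs over the closed simplices, and the differential is the signed sum of restrictions to faces. Its stalk at $m$ computes $H_*(M,M\setminus\{m\})$, so $\omega\simeq\mathbb Q_{M\setminus\partial M}[n]$. Its terms have no higher cohomology, and its global sections are $C_*(M)$. Consequently $m_0$ defines a morphism $\mu:\mathbb Q_M\to\omega$ that generates
$$\operatorname{Hom}(\mathbb Q_M,\omega)=H_0(M)\cong H^n(M,\partial M).$$

Let $p:K_s\to M$ and $p':K_s\to Y$ be the projections. Regarding $C_*(J)$ and $C_*(M)$ as complexes of constant sheaves on $K_s$, form the composite
$$p'^*\mathcal J\longrightarrow C_*(J)\xrightarrow{\ \varphi'\ }C_*(M)\longrightarrow p^*\omega .$$
The first arrow is inclusion and the last is restriction. The composite is zero on every stalk: if $(m,y)\in K_s$ and $y\in U_\sigma$, then $m\notin|\varphi'(\sigma)|$. On the other hand, it is chain homotopic to $p^*\mu\circ p'^*\varepsilon$. Since $\varepsilon$ has a right inverse, $p^*\mu=0$ in $H^n(K_s,p^{-1}(\partial M))$. This contradicts the spanning condition. $\square$

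## 3. Proof of Theorem 1.3

**(A) implies (B).** Put $\theta_i=\theta(\mathcal U_i)$, and suppose that all products $\theta_1\cdots\theta_N$ are nonzero. We first obtain one factor of the form $e(w)$ on a closed subset of $Y$.

Let $D_1,\dots,D_m$ be a closed cover refining $\mathcal U_1$. Put $Y_j=D_1\cup\dots\cup D_j$ and $Y_0=\emptyset$. Take the least $j$ such that all products $\theta_1\cdots\theta_N$ are nonzero on $Y_j$. From now on we work on $Y_j$.

Some $z=\theta_1\cdots\theta_n$ with $n\ge1$ vanishes on $Y_{j-1}$. It also vanishes on $D_j$, because $\theta_1$ does. By continuity, $z$ vanishes on two open sets $O_1,O_2$ that cover $Y_j$. Choose $w_0:Y_j\to I$ equal to $1$ outside $O_1$ and to $-1$ outside $O_2$. Then $e(w_0)\mid z$ by (D).

Lemma 2.2 now gives, recursively, maps $u_k,w_k:Y_j\to I$ with
$$e(u_k)e(w_k)\ \big|\ e(w_{k-1})\,\theta_{n+2k-1}\,\theta_{n+2k},\qquad k=1,2,\dots$$
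By induction,
$$e(u_1)\cdots e(u_k)\,e(w_k)\ \big|\ \theta_1\cdots\theta_{n+2k}.$$
The right side is nonzero, so $e(u_1)\cdots e(u_k)\ne0$ for every $k$. Any extensions of the $u_i$ over $Y$ form a rationally essential map. Thus (A) fails.

**(B) implies (C).** Suppose that $a>b$. Then every $W_y$ is nonempty, and hence acyclic. Take the covers given by Lemma 2.3. By (B) and (S1), some $J_N$ is split. It admits a $W$-map, contrary to Lemma 2.4.

**(C) implies (A), and the last assertion.** Let $g=(u_i):Y\to I^\infty$ be rationally essential. Put
$$X=[-\tfrac12,\tfrac12]^\infty,\qquad f(x,y)=\sum_{i\ge1}2^{-i}\,|x_i-u_i(y)|,\qquad K^0=\{f=0\}.$$

We claim that $K^0$ is spanning. Given $s=(s_i):M\to X$, let $\mu\in H^n(M\times Y,\partial M\times Y)$ be the pullback of a generator of $H^n(M,\partial M)$. Suppose that $\mu$ vanishes on $K^0_s$. By continuity, for some $k\ge2$ it vanishes on the closed set
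$$D=\{(m,y):|u_i(y)-s_i(m)|\le1/k\ \text{ for all } i\le k\}.$$
Let $v_i:M\times Y\to I$ be the truncation of $k(u_i-s_i)$ to $I$. The coefficient sheaf of $\mu\,e(v_1)\cdots e(v_k)$ is supported in $D$, so this product is zero.

Wherever $|u_i|=1$ we have $v_i=u_i$. The linear homotopy from $v_i$ to $u_i$ therefore shows that $e(u_i)$ is the image of $e(v_i)$ under $\mathbb Q_{\{|v_i|<1\}}\subset\mathbb Q_{\{|u_i|<1\}}$. Hence $\mu\,e(u_1)\cdots e(u_k)=0$ on $M\times Y$. This contradicts the Künneth formula, and the claim is proved.

Taking $M$ to be a point, we see that $\min_yf(x,y)=0$ for every $x$. So $b=0$, $K=K^0$, and (4′) holds. Conditions (1) and (2) hold because $f$ is continuous. Each $W_y=X\setminus\{g(y)\}$ is a Hilbert cube with at most one point removed, so (3) holds. Finally, for every $y$ we can choose $x_i=\pm\frac12$ with $|x_i-u_i(y)|\ge\frac12$ for all $i$. Therefore $a\ge\frac12>b$. $\square$

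## 4. Some consequences and an example

Property (B) gives a closure property of the class just found.

**Proposition 4.1.** *Let $g:Y\to Y'$ be a map of compacta. If $Y'$ and all nonempty fibers of $g$ are $\mathbb Q$-WID, then so is $Y$. In particular, finite products of $\mathbb Q$-WID compacta are $\mathbb Q$-WID.*

**Proof.** Let $\theta_1,\theta_2,\dots$ be the classes of a sequence of finite open covers of $Y$. By (B), some initial product vanishes on any given fiber, and hence on the preimage of a neighborhood of the corresponding point. By compactness, a single product $z_1=\theta_1\cdots\theta_{N_1}$ vanishes on the preimages of all members of a finite open cover $\mathcal V_1$ of $Y'$. So $g^*\theta(\mathcal V_1)\mid z_1$ by (D).

Repeating the argument gives consecutive blocks $z_k=\theta_{N_{k-1}+1}\cdots\theta_{N_k}$ and covers $\mathcal V_k$ with $g^*\theta(\mathcal V_k)\mid z_k$. By (B) for $Y'$, some product $z_1\cdots z_k$ is zero. $\square$

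**Corollary 4.2.** *Let $X$ be acyclic, let $Y$ be a compactum, and let $f$ satisfy* (1)–(4). *Then $a=b$ in each of the following cases:*

(i) *$Y$ is weakly infinite-dimensional, or is a finite product of such compacta;*

(ii) *$Y$ maps to a weakly infinite-dimensional compactum with weakly infinite-dimensional fibers;*

(iii) *the rational cohomological dimension $\dim_{\mathbb Q}Y$ is finite.*

**Proof.** In cases (i) and (ii), $Y$ is $\mathbb Q$-WID by Proposition 4.1. In case (iii), $e(u_1)\cdots e(u_n)=0$ for $n>\dim_{\mathbb Q}Y$. Now apply Theorem 1.3. $\square$

There is a strongly infinite-dimensional metric compactum with $\dim_{\mathbb Z[1/p]}Y=1$, and hence $\dim_{\mathbb Q}Y\le1$ [6, Lemma 6]. So Corollary 4.2 is strictly stronger than [12, Theorem 4.2].

As a by-product, let $X=Y$ be a compact metric AR in which every point has acyclic complement, and let $f$ be the metric. Then (1), (2), (3′) and (4) hold, while $a>b=0$. By Theorem 1.3, $Y$ is strongly infinite-dimensional. This applies when all points of $Y$ are $Z_\infty$-points. Banakh, Cauty and Karassev proved that such an AR is not a C-space and asked whether it is strongly infinite-dimensional [1, Problem 13.4].

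One may also try to move the dimension restriction from $Y$ to $X$. Finite dimension of an ANR $X$ is enough, but the C-property is not.

**Theorem 4.3.** *Let $X$ be a finite-dimensional acyclic metric ANR and let $Y$ be any compactum. If $f$ satisfies* (1), (2), (3′) *and* (4′), *then $a=b$.*

**Proof.** Let $n=\dim X$, so that $H_k(O)=0$ for all open $O\subset X$ and all $k>n$. Suppose that $a>b$, and take a $W$-map $\varphi$ on $J_{n+2}$ from Lemma 2.3. Let $J$ be the nerve of the cover by the sets $U_1\cap\dots\cap U_{n+2}$, indexed by the tuples with $U_i\in\mathcal U_i$.

For a simplex $\tau$ of $J$, let $\Gamma(\tau)\subset J_{n+2}$ be the subcomplex spanned by all entries of the vertices of $\tau$. It is a join of $n+2$ nonempty sets, so it is $n$-connected. Let $F(\tau)$ be the intersection of the closures of these entries, and put
$$X(\tau)=\{x:\{x\}\times F(\tau)\subset W\}.$$
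The set $X(\tau)$ is open, and $\varphi$ sends chains of $\Gamma(\tau)$ to chains of $X(\tau)$. Both $\Gamma(\tau)$ and $X(\tau)$ increase with $\tau$.

By induction over skeleta, there is an augmentation-preserving chain map on the $(n+1)$-skeleton of $J$ carried by $\Gamma$. Its composite with $\varphi$ is carried by $\tau\mapsto X(\tau)$. This composite extends over all of $J$ with the same carrier, since $H_k(X(\tau))=0$ for $k>n$. As $F_\tau\subset F(\tau)$, we have a $W$-map on $J$. This contradicts (S2) and Lemma 2.4. $\square$

**Example 4.4.** *There are a compact metric AR $X$, locally finite-dimensional at all points but one, and a continuous $f:X\times I^\infty\to\mathbb R$, affine in the second variable, such that* (1)–(4) *hold, $b=0$ and $a\ge1$.*

**Proof.** Put $\rho_i(t)=\max\{0,\min\{t,\,2/i-t\}\}$ and
$$X=\{(t,\xi)\in[0,1]\times I^\infty:|\xi_i|\le\rho_i(t)\text{ for all }i\},$$
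$$f((t,\xi),y)=\sum_{i\ge1}2^{1-i}\bigl(|\xi_i|+\xi_iy_i\bigr).$$
Truncating the coordinates retracts $[0,1]\times I^\infty$ onto $X$, so $X$ is a compact AR. If $t\ge t_0>0$, then $\xi_i=0$ for $i\ge2/t_0$. If $t=0$, then $\xi=0$. Thus $X$ is locally finite-dimensional away from the origin. In particular it is countable-dimensional and has the C-property.

All terms of $f$ are nonnegative. The zero set of $f((t,\xi),\cdot)$ is the nonempty convex set
$$\{y:y_i=-\operatorname{sgn}\xi_i\text{ whenever }\xi_i\ne0\}.$$
So $b=0$, and (1), (2) and (4) hold. Write $\delta_i$ for the $i$-th unit vector. At the points $(1,\pm\delta_1)\in X$ the function equals $1\pm y_1$, so $a\ge1$.

To check (3), let $T\subset W_y$ be compact. It misses the origin, so for some $n$ we have $\xi_i=0$ on $T$ for all $i>n$. For $0<\lambda\le1$ we have $\rho_i(\lambda t)\ge\lambda\rho_i(t)$, so multiplication by $\lambda$ preserves $X$ and $W_y$. Hence $T$ can be deformed within $W_y$ into the convex set
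$$X_n=\bigl\{(t,\xi):0\le t\le\tfrac1{n+1},\ \ |\xi_i|\le t\ (i\le n+1),\ \ \xi_i=0\ (i>n+1)\bigr\}\subset X,$$
keeping $\xi_{n+1}=0$.

Choose $\epsilon=\pm1$ with $\epsilon y_{n+1}\ge0$, and continue along straight segments to the point $\frac1{n+1}(1,\epsilon\delta_{n+1})\in X_n$. At all positive times the $(n+1)$-st term of $f$ is positive, so the homotopy stays in $W_y$. Thus every compact subset of $W_y$ contracts in $W_y$. Being an open subset of an AR, $W_y$ is an ANR, and so it is contractible. $\square$

## References

[1] T. Banakh, R. Cauty, A. Karassev, On homotopical and homological $Z_n$-sets, arXiv:1002.2802.

[2] R. Body, M. Mimura, H. Shiga, D. Sullivan, $p$-universal spaces and rational homotopy types, Comment. Math. Helv. 73 (1998) 427–442.

[3] R. Bott, H. Samelson, On the Pontryagin product in spaces of paths, Comment. Math. Helv. 27 (1953) 320–337.

[4] P.L. Bowers, Detecting cohomologically stable mappings, Proc. Amer. Math. Soc. 86 (1982) 679–684.

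[5] G.E. Bredon, Sheaf Theory, second ed., Springer, New York, 1997.

[6] A.N. Dranishnikov, J.E. West, Compact group actions that raise dimension to infinity, arXiv:math/0212329.

[7] R. Engelking, Theory of Dimensions, Finite and Infinite, Heldermann, Lemgo, 1995.

[8] L. Górniewicz, Topological Fixed Point Theory of Multivalued Mappings, Kluwer Academic, Dordrecht, 1999.

[9] B. Iversen, Cohomology of Sheaves, Springer, Berlin, 1986.

[10] J.F. McClendon, Minimax theorems for ANRs, Proc. Amer. Math. Soc. 90 (1984) 149–154.

[11] J.W. Milnor, J.C. Moore, On the structure of Hopf algebras, Ann. of Math. 81 (1965) 211–264.

[12] D. Repovš, P.V. Semenov, A minimax theorem for functions with possibly nonconnected intersections of sublevel sets, J. Math. Anal. Appl. 314 (2006) 537–545.

[13] T. Schick, R.S. Simon, S. Spież, H. Toruńczyk, A parameterized version of the Borsuk–Ulam theorem, arXiv:0709.1774.

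[14] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958) 171–176.

[15] V.V. Uspenskij, A selection theorem for C-spaces, Topology Appl. 85 (1998) 351–374.
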